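# Recovering the ranks of the innovations in nonparametric autoregression – the local sequential rank approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a first-order autoregression with unknown mean and scale functions can be tested for changes in its innovation distribution as if the innovations were observed. From the data and auxiliary random numbers we construct, without estimating any function, a permutation that replaces the rank vector of the innovations. For i.i.d. innovations with finite Fisher information and a scale function bounded away from zero, the laws of the two permutations differ in total variation by at most an explicit $O(n^{-1/6})$. This holds for all measurable dynamics, stationary or not, so every rank test obtains a finite-sample level bound. Under a drift condition and for a positive innovation density, the two laws also merge under root-$n$ local alternatives, so every rank test keeps its power. For Hölder continuous dynamics this extends beyond contiguity, to bounded smooth perturbations that follow any time pattern away from the ends of the sample and have total size up to a small power of $n$. The Kolmogorov–Smirnov test is consistent against a fixed change between two regimes with positive densities and stationary laws.

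Running title: Innovation ranks in nonparametric autoregression

## 1 Introduction

For independent observations, ranks give change point tests with exactly known null distributions; see Pettitt (1979), Picard (1985) and Lombard (1987). Cui, Geng, Wang, Wang & Zou (2025) extend this to multiscale procedures and fitted scores, still under independence. In an autoregression the independent variables are the innovations, which are hidden behind unknown dynamics. We ask how much of the rank theory can be kept.

The usual approach is to estimate the dynamics and to prove a limit theorem for one statistic of the residuals. Bai (1994) and Koul (1996) did so for parametric time series, and Neumeyer & Van Keilegom (2009) for nonparametric regression. Our starting point is Selk & Neumeyer (2013). They showed that the residual Kolmogorov–Smirnov test in a first-order nonparametric autoregression is asymptotically distribution-free and consistent. Their null theory needs four derivatives of the mean and scale functions, exponential mixing, moments of order above $2+2\sqrt3$, undersmoothing and trimming. Later work treats changes in the mean function (Mohr & Neumeyer (2020)), functional covariates (Neumeyer & Selk (2024)) and monitoring with general estimators (Bastian, Kutta & Langer (2026)).

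Such limit theorems concern particular statistics, and for ordinary residuals they do not extend to all statistics. If a linear autoregression is fitted to Gaussian white noise, the first residual autocorrelation is $o_P(n^{-1/2})$, unlike that of the innovations (Box & Pierce (1970)). Andreou & Werker (2015) compute such effects for rank statistics.

We construct a permutation $\hat R$ whose *whole law* is close to that of the rank vector $R$ of the innovations. The series is rounded to a fine grid. Each observation is ranked among later observations whose predecessor lies in the same cell as its own. These local ranks are then read as the sequential ranks of a single permutation. There are two main results.

* Under the null hypothesis the total variation distance between $\hat R$ and $R$ has an explicit finite-sample bound (Theorem 3.1). It requires only finite Fisher information and a lower bound on the scale function. The dynamics may be discontinuous, have a unit root or be explosive.
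* Under a drift condition and for a positive density, the distance also tends to zero under local alternatives, with no smoothness of the dynamics (Theorem 4.1, Corollary 4.3). Hölder continuity of any positive order extends this to a class of non-contiguous alternatives, which includes the range in which scan statistics operate. Against the alternatives of Theorem 4.1 the power envelope for observed innovations is attained (Corollary 4.4).

Several ingredients are classical. Given its transition counts and last exits, a discrete Markov chain leaves each state in uniformly random order. This is the BEST theorem (van Aardenne-Ehrenfest & de Bruijn (1951)) in the urn form of Zaman (1984). Besag & Mondal (2013) and Bugni, Bunting & Ura (2020) use this structure for finite-sample tests on finite state spaces. Producing independent uniform variables by conditioning on a sufficient statistic goes back to O'Reilly & Quesenberry (1973). Kim, Neykov, Balakrishnan & Wasserman (2022) justify permutations within bins for independent data, assuming smoothness in the conditioning variable. In an autoregression that assumption can be avoided, because the previous innovation spreads the conditioning variable almost uniformly over its cell. The main work lies in the power theory. We show that the marginal laws of the local ranks already account for all the available Kullback–Leibler information, which forces their joint law to be nearly a product. Arguments of this kind appear in Csiszár (1984).

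Section 2 defines the model and the ranks. Sections 3, 4 and 5 treat the null hypothesis, local alternatives and fixed alternatives. Section 6 discusses limitations, and the two appendices contain the proofs.

## 2 Model, hypotheses and local ranks

We observe $X_0,\dots,X_n$ from the following model.

**(AR)** $\quad X_j=m(X_{j-1})+\sigma(X_{j-1})\varepsilon_j$ for $j=0,\dots,n$. The functions $m$ and $\sigma>0$ are Borel measurable. The variables $X_{-1},\varepsilon_0,\dots,\varepsilon_n$ are independent, and $\varepsilon_j$ has distribution function $F_j$ and density $f_j$.

The innovations need not be standardized. The null hypothesis and the fixed alternative are
$$H_0:\ F_0=\dots=F_n=F,\qquad H_1:\ F_j=F\ \ (j\le n\theta),\quad F_j=\tilde F\ \ (j>n\theta),$$
where $\theta\in(0,1)$ and $F\ne\tilde F$ are unknown. The densities are $f$ and $\tilde f$.

Let $\xi_j,\eta_j$ be independent and uniform on $(0,1)$, independent of the series, and put $n_j=n-j+1$. For $v\in[0,1)^n$ let $\Pi(v)$ be the unique permutation $(r_1,\dots,r_n)$ of $1,\dots,n$ with
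$$\#\{k>j:r_k<r_j\}=\lfloor n_jv_j\rfloor\quad\text{for all }j.$$
The rank vector of $\varepsilon_1,\dots,\varepsilon_n$ is $R=\Pi(W)$, where
$$W_j=\frac{\xi_j+\#\{k>j:\varepsilon_k<\varepsilon_j\}}{n_j}.$$

To imitate $W_j$, choose a width $h>0$. Define the cells $B_a=[ah,(a+1)h)$, $a\in\mathbb Z$, and
$$Y_j=\lfloor X_j/h\rfloor,\qquad Z_j=h(Y_j+\eta_j).$$
We call $k\in\{1,\dots,n\}$ an *exit* from the cell $Y_{k-1}$, with *value* $Z_k$. The largest exit from a cell is its *final* exit. Put
$$S_j=\{k>j:\ Y_{k-1}=Y_{j-1},\ k\text{ is not final}\}.$$
The *local sequential ranks* and the *reconstructed ranks* are
$$V_j=\frac{\xi_j+\#\{k\in S_j:Z_k<Z_j\}}{1+|S_j|},\qquad \hat R=\Pi(V).\tag{2.1}$$

Any rank statistic may be evaluated at $\hat R$. An example is
$$T_n(R)=n^{-1/2}\max_{1\le k,l\le n}\Big|\#\{j\le k:R_j\le l\}-\frac{kl}n\Big|,$$
the Kolmogorov–Smirnov statistic that Selk & Neumeyer (2013) apply, with weights, to kernel residuals. We write $d_{TV}$ for the total variation distance between two laws, or between the laws of two random vectors.

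## 3 Results under the null hypothesis

The following assumptions are used in this section.

**(F)** We have $\sigma\ge\sigma_0>0$. The function $\sqrt f$ is absolutely continuous, and $I(F)=4\int((\sqrt f)')^2<\infty$.

**(X)** The density $f$ is everywhere positive, and the recursion with i.i.d. innovations from $F$ has a stationary distribution.

*Remark: (F) allows normal, Laplace and all Student distributions. Assumption (X) is not needed for the level of the tests.*

**Theorem 3.1.** *Assume (AR), (F) and $H_0$. Let $U$ be uniform on $[0,1]^n$. For all $n$ and $h$,*
$$d_{TV}(\hat R,R)\le d_{TV}(V,U)\le\Delta_n:=\frac h{\pi\sigma_0}\sqrt{\frac{(n+1)I(F)}2}.$$

The choice $h=n^{-2/3}$ gives $\Delta_n=O(n^{-1/6})$.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1 the following tests reject with probability at most $\alpha+\Delta_n$.*

*(i) Any rank test that has level $\alpha$ for continuous i.i.d. data, applied to $\hat R$.*

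*(ii) Any level $\alpha$ permutation test, applied to $(e_{(\hat R_1)},\dots,e_{(\hat R_n)})$. Here $e_{(1)}\le\dots\le e_{(n)}$ are the ordered values of $(Z_j-\hat m(hY_{j-1}))/\hat\sigma(hY_{j-1})$, and $\hat m$, $\hat\sigma>0$ are arbitrary estimators computed from the unordered pairs $(hY_{j-1},Z_j)$.*

**Remark 3.3.** The bound is uniform in $m$, in $\sigma\ge\sigma_0$ and in the law of $X_{-1}$. Part (i) covers weighted, scan and multiple change point statistics, whether or not they have a limit law. It also covers the level of rank tests for serial independence of the innovations, a testing problem raised in the outlook of Selk & Neumeyer (2013). ∎

Some bound on the noise level is necessary. The next statement is in the spirit of Shah & Peters (2020).

**Proposition 3.4.** *Suppose a test based on $X_0,\dots,X_n$ has level $\alpha$ in every model (AR) with standard normal innovations, bounded smooth $m$ and constant $\sigma>0$. Then it rejects with probability at most $\alpha$ under every absolutely continuous law of $(X_0,\dots,X_n)$.*

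A permutation drawn independently of the data would also have the law of $R$ under $H_0$. The next theorem shows that $\hat R$ follows the actual innovations.

**Theorem 3.5.** *Assume (AR), (F), (X) and $H_0$, with $m$, $\sigma$, $F$ and the law of $X_{-1}$ fixed. If $nh\to\infty$ and $nh^2\to0$, then*
$$\frac1n\sum_{j=1}^n|V_j-F(\varepsilon_j)|=o_P(1),\qquad \frac1n\sum_{j=1}^n\frac{|\hat R_j-R_j|}n=o_P(1).$$

## 4 Asymptotic results under local alternatives

Now $F_1,\dots,F_n$ may depend on $n$, while $m$, $\sigma$ and $F_0=F$ are fixed. The constants in the following assumptions do not depend on $j$ or $n$.

**(C)** The sequence $hn^{2/3}$ is bounded away from zero and infinity.

**(M)** Assumption (F) holds, $f$ is everywhere positive, and $m$ and $\sigma$ are bounded on compact sets.

**(E)** There are $\kappa\in(0,1]$, $\lambda\in(0,1)$ and $C$ such that $E|X_0|^\kappa\le C$ and
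$$E|m(x)+\sigma(x)\varepsilon_j|^\kappa\le\lambda|x|^\kappa+C\qquad(x\in\mathbb R,\ 0\le j\le n).$$

*Remark: Under (M), for innovations with mean zero and variance one, the displayed condition holds if $\limsup_{|x|\to\infty}(m^2(x)+\sigma^2(x))/x^2<1$. This includes the usual stable AR(1) and ARCH(1) models.*

**(A)** We have $F_j=\Phi_j\circ F$, where $\Phi_j$ is a distribution function on $[0,1]$ with density $\varphi_j\ge c>0$, and $\delta_j:=\|\varphi_j-1\|_{C^2[0,1]}\le C$. For some $\vartheta\in(0,1/3)$,
$$\sum_{j\notin J_n}\delta_j^2\to0,\qquad\text{where } J_n=\{j:\log n<j\le n-n^{2/3+\vartheta}\}.$$

*Remark: No regularity in $j$ is required. We measure the total size of the alternative by $A_n=\sum_{j=1}^n\delta_j^2$. The end of the sample is excluded because the last $O(1/h)$ observations have few later ones to be compared with.*

**(H)** There are $s_0>0$, $q_0\ge0$ and $C$ such that, for $|x-x'|\le1$,
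$$|m(x)-m(x')|+|\sigma(x)-\sigma(x')|\le C(1+|x|)^{q_0}|x-x'|^{s_0}.$$

**Theorem 4.1.** *Assume (AR), (C), (M), (E) and (A). Then*
$$d_{TV}(\hat R,R)\le d_{TV}(V,W)\longrightarrow0$$
*in each of the following cases.*

*(i) $A_n=O(1)$.*

*(ii) (H) holds and $A_n=O(n^\gamma)$. Here $\gamma>0$ is a constant that depends only on $m$, $\sigma$, $F$ and the constants in the assumptions.*

**Remark 4.2.** For example, let $\varphi_j=1+t_ng$ on a segment of length $l_n$ in $J_n$ and $\varphi_j=1$ elsewhere, with $g\ne0$ smooth. Then $A_n\asymp l_nt_n^2$. Case (ii) includes $l_nt_n^2\asymp\log n$, the order relevant for scan statistics. The segment may be long and the change small, or the change may be fixed and $l_n\asymp\log n$. The theorem also applies to rank-based estimators of the number and location of the changes. ∎

For root-$n$ alternatives the smoothness and boundedness in (A) can be dropped.

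**Corollary 4.3.** *Assume (AR), (C), (M), and (E) for $j=0$. Let $g\in L^2([0,1]^2)$ satisfy $\int g(s,u)\,du=0$ for all $s$, and put $g_{nj}(u)=n\int_{(j-1)/n}^{j/n}g(s,u)\,ds$. If*
$$\sum_{j=1}^n\int\Big(\sqrt{f_j}-\sqrt f-\frac{g_{nj}\circ F}{2\sqrt n}\sqrt f\Big)^2\to0,$$
*then $d_{TV}(\hat R,R)\to0$.*

This covers abrupt, multiple and gradual changes of order $n^{-1/2}$ in families that are differentiable in quadratic mean. The next corollary allows competitors that are not rank tests.

**Corollary 4.4.** *Fix a sequence of alternatives as in Theorem 4.1. There are tests $\psi_n^*(V)$, depending on this sequence and of size $\alpha$ for uniform $V$, with the following property. If the tests $\psi_n(\varepsilon_1,\dots,\varepsilon_n)$ have level $\alpha$ for all continuous i.i.d. samples, then under the alternatives*
$$E\psi_n(\varepsilon_1,\dots,\varepsilon_n)\le E\psi_n^*(V)+o(1).$$

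## 5 Asymptotic results under fixed alternatives

For a fixed change we prove consistency only.

**Theorem 5.1.** *Assume (AR) and $H_1$, with $m$, $\sigma$, $F$, $\tilde F$, $\theta$ and the law of $X_{-1}$ fixed. Let (X) hold for both $F$ and $\tilde F$. If $h\to0$ and $nh\to\infty$, there is $c>0$ such that $P(T_n(\hat R)>c\sqrt n)\to1$.*

The critical values of $T_n$ are bounded (Picard (1985)), so the test is consistent.

## 6 Concluding remarks and outlook

One transformation of the data makes all rank tests available in a first-order nonparametric autoregression. Their level is controlled by the noise alone. In the range of Section 4 the unknown dynamics cost no asymptotic power.

The procedure is randomized, and a numerical level guarantee needs a bound on $I(F)/\sigma_0^2$. The exponent $\gamma$ is small and has not been optimized. We do not claim closeness in total variation under fixed alternatives, and we have studied neither power against serial dependence nor numerical performance. Higher orders need a further idea, because a grid of width $o(n^{-1/2})$ in two dimensions already has more cells than there are observations.

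## A Proofs: main results

The auxiliary Lemmas B.1–B.6 are stated in appendix B. The letters $C,c$ denote positive constants, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. Define transition matrices on $\mathbb Z$ by
$$P_k(a,b)=\frac1h\int_{B_a}P\big(m(x)+\sigma(x)\varepsilon_k\in B_b\big)\,dx,\qquad k=0,\dots,n.$$
Let $Q$ be the law of $(Y,\eta,\xi)$ under which $Y_0$ has its true distribution, $Y$ is a Markov chain with transition matrices $P_1,\dots,P_n$, and $\eta,\xi$ are independent uniform variables as before.

Let $\mathcal E$ consist of $Y_0$ and, for each cell, the value of its final exit and the unordered set of values of its other exits. Let $\mathcal G_j$ be the $\sigma$-field generated by $\mathcal E$, $Z_1,\dots,Z_j$ and $\xi_1,\dots,\xi_j$.

### A.1 Proofs for results under the null hypothesis

**Proof of Theorem 3.1 and Corollary 3.2.** By Lemma B.1 the true law of $(Y,\eta,\xi)$ is within $\Delta_n$ of $Q$. Under $H_0$ the chain is homogeneous under $Q$. By Lemma B.2, $V$ is then uniform on $[0,1]^n$ and independent of $\mathcal E$. Thus under $Q$ the permutation $\hat R$ is uniform and independent of $\mathcal E$. Since $R$ is uniform, the theorem and part (i) follow. The $e_{(i)}$ are functions of $\mathcal E$, so the vector in part (ii) is exchangeable under $Q$. □

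**Proof of Proposition 3.4.** Put $X_{-1}=x_{-1}=0$, and let $x=(x_0,\dots,x_n)$ have distinct nonzero entries. Let $3r(x)$ be the smallest distance between two of $x_{-1},\dots,x_n$. Choose a bounded smooth $m$ that equals $x_j$ within distance $r(x)$ of $x_{j-1}$, for each $j$. On the event $\sigma\max_j|\varepsilon_j|<r(x)$ we have $X_j=x_j+\sigma\varepsilon_j$ for all $j$. So the test $\psi$ satisfies
$$E\psi(x+\sigma\varepsilon)\le\alpha+P\big(\sigma\max_j|\varepsilon_j|\ge r(x)\big).$$
Integrate over $x$ with respect to the given law and let $\sigma\to0$. The last term vanishes, and the law of $x+\sigma\varepsilon$ converges in total variation to that of $x$. □

**Proof of Theorem 3.5.** The first assertion is Lemma B.3 with $\tilde F=F$. For the second, note that
$$\lfloor n_jV_j\rfloor+1=\#\{k\ge j:\hat R_k\le\hat R_j\}=\hat R_j-\#\{k<j:\hat R_k\le\hat R_j\}.$$
The definition of $T_n$ therefore gives
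$$|V_j-\hat R_j/n|\le\big(\sqrt n\,T_n(\hat R)+1\big)/n_j.\tag{A.1}$$
As $T_n(R)=O_P(1)$ and $\Delta_n\to0$, also $T_n(\hat R)=O_P(1)$. It remains to use $\max_j|R_j/n-F(\varepsilon_j)|=o_P(1)$. □

### A.2 Proofs for results under local alternatives

A bar with index $j$ denotes the average over $k=j,\dots,n$. For example, $\bar\Phi_j=n_j^{-1}\sum_{k\ge j}\Phi_k$. Put $H_j(u)=\Phi_j(u)-u$, $\beta_j=\delta_j+\bar\delta_j$, and
$$\ell_j=(\log\varphi_j-\log\bar\varphi_j)\circ\bar\Phi_j^{-1},\qquad D_j=D(\varphi_j\|\bar\varphi_j)=\int_0^1\ell_j(\bar\Phi_j(u))\varphi_j(u)\,du.$$
Each $e^{\ell_j}$ is a probability density on $[0,1]$. Let $\Gamma$ be the product law with these marginals. From (A),
$$\|\ell_j\|_{C^2}\le C\beta_j,\qquad 0\le D_j\le C\beta_j^2,\qquad\Big|\int_0^1\ell_j\Big|\le C\beta_j^2.\tag{A.2}$$

**Proof of Theorem 4.1.** We show that the laws of both $W$ and $V$ merge with $\Gamma$. In case (ii) choose $\gamma<\min(\vartheta/5,\gamma_1,\gamma_2)$, with $\gamma_1,\gamma_2$ from Lemma B.5.

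Hardy's inequality gives $\sum_{j\ge i}\bar\delta_j^2\le4\sum_{j\ge i}\delta_j^2$ for every $i$. Also $\bar\delta_j^2\le A_n/n_j$. With (A) these bounds yield
$$\sum_j\beta_j^2\le CA_n,\qquad\sum_{j\notin J_n}\beta_j^2\to0,\qquad\sum_j\beta_j^2n_j^{-1/2}\to0.\tag{A.3}$$

*Step 1: the available information.* Put $\Lambda_j=n_jD(\bar\varphi_j\|\bar\varphi_1)$ and $\Lambda_{n+1}=0$. Since $\varphi_j=n_j\bar\varphi_j-(n_j-1)\bar\varphi_{j+1}$,
$$D(\varphi_j\|\bar\varphi_1)-D_j=\int\varphi_j\log\frac{\bar\varphi_j}{\bar\varphi_1}=\Lambda_j-\Lambda_{j+1}+(n_j-1)D(\bar\varphi_{j+1}\|\bar\varphi_j).$$
The last term is absent for $j=n$. Otherwise it lies between $0$ and $C\beta_j^2/n_j$, because $\bar\varphi_{j+1}-\bar\varphi_j=(\bar\varphi_j-\varphi_j)/(n_j-1)$. As $\Lambda_1=0$, summation gives
$$\sum_jD(F_j\|\bar F_1)=\sum_jD_j+o(1).\tag{A.4}$$

*Step 2: the true ranks.* Let $M$ be the law of $(\varepsilon_1,\dots,\varepsilon_n,\xi)$. Let $M_0$ be its law when the innovations are i.i.d. from $\bar F_1$. Under $M_0$ the vector $W$ is uniform. So $dM_1=\exp(\sum_j\ell_j(W_j))\,dM_0$ defines a probability under which $W\sim\Gamma$.

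Lemma B.4, applied to $F(\varepsilon_j),\dots,F(\varepsilon_n)$, gives $|E_M\ell_j(W_j)-D_j|\le C\beta_j^2n_j^{-1/2}$. By (A.3) and (A.4),
$$D(M\|M_1)=\sum_jD(F_j\|\bar F_1)-\sum_jE_M\ell_j(W_j)\to0.\tag{A.5}$$
Pinsker's inequality shows that the law of $W$ merges with $\Gamma$.

*Step 3: the local ranks in good cells.* Finite Fisher information makes $f$ bounded, so (A) implies $I(F_j)\le C$. By Lemma B.1 and (C) we may work under $Q$.

Define $Q_0$ like $Q$, but with all transition matrices equal to $\bar P_1$. The row $P_j(a,\cdot)$ is the image of $F_j$ under a Markov kernel that does not depend on $j$. Hence the chain rule and the data processing inequality give
$$D(Q\|Q_0)\le\sum_jD(F_j\|\bar F_1).\tag{A.6}$$

Let $E_j$ be the event that $j\in J_n$ and that $Y_{j-1}$ is good in the sense of Lemma B.5. It belongs to $\mathcal G_{j-1}$. By Lemma B.2,
$$dQ_1=\exp\Big(\sum_j\mathbf 1_{E_j}\ell_j(V_j)\Big)dQ_0,\qquad dQ_2=\exp\Big(\sum_j\ell_j(V_j)\Big)dQ_0$$
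define probabilities, and $V\sim\Gamma$ under $Q_2$.

Put $\Sigma_n=\sum_j\beta_j^2\mathbf 1_{E_j^c}$. By (A.3) and Lemma B.5(iii),
$$E_Q\Sigma_n\le o(1)+CA_nn^{-\gamma_1}\to0.$$
With $L=n^{\vartheta/10}$ and $t_j$ from Lemma B.6, the Cauchy–Schwarz inequality gives
$$\sum_{j\in J_n}\beta_jt_j\le CA_n^{1/2}L^3n^{1/2}h+CA_nL^2(hn^{2/3+\vartheta})^{-1/2}\le C(1+A_n)L^{-2}.$$
Here we used $n^{-1/6}\le L^{-5}$. Combining (A.2), (A.4), (A.6) and Lemma B.6, we obtain
$$\begin{aligned}D(Q\|Q_1)&=D(Q\|Q_0)-\sum_jE_Q\big[\mathbf 1_{E_j}\ell_j(V_j)\big]\\&\le CE_Q\Sigma_n+CA_n\Omega_n+C(1+A_n)L^{-2}+o(1).\end{aligned}$$
By Lemma B.5(iv) this tends to zero in both cases. Thus $d_{TV}(Q,Q_1)\to0$.

*Step 4: the remaining indices.* It follows that $\Sigma_n\to0$ in $Q_1$-probability. Under $Q_1$, on the event $E_j^c$, the variable $V_j$ is uniform given $\mathcal G_{j-1}$. Consider
$$\log(dQ_2/dQ_1)=\sum_j\mathbf 1_{E_j^c}\ell_j(V_j).$$
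Fix $z>0$, and stop this sum just before the predictable partial sums of $\Sigma_n$ exceed $z$. By (A.2) the stopped sum has a compensator bounded by $Cz$ and a martingale part with variance at most $Cz$. The probability that stopping occurs tends to zero. As $z$ is arbitrary, $dQ_2/dQ_1\to1$ in $Q_1$-probability, and
$$d_{TV}(Q_1,Q_2)=E_{Q_1}(1-dQ_2/dQ_1)_+\to0.$$
So the law of $V$ merges with $\Gamma$. □

**Proof of Corollary 4.3.** Let $g^\circ$ be smooth on $[0,1]^2$ with $\int g^\circ(s,u)\,du=0$. For large $n$ the densities $f_j^\circ=(1+n^{-1/2}g^\circ_{nj}\circ F)f$ satisfy (A) with $\delta_j\le Cn^{-1/2}$. They satisfy (E) with a slightly larger $\lambda$. So Theorem 4.1(i) applies to them.

A Taylor expansion and Jensen's inequality give
$$\limsup_n\sum_j\int\Big(\sqrt{f_j}-\sqrt{f_j^\circ}\Big)^2\le\tfrac14\|g-g^\circ\|_2^2.$$
The two product laws are therefore asymptotically within $\frac12\|g-g^\circ\|_2$ in total variation. The same holds for the resulting laws of $R$, and for those of $\hat R$. Hence $\limsup d_{TV}(\hat R,R)\le\|g-g^\circ\|_2$, which can be made arbitrarily small. □

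**Proof of Corollary 4.4.** Let $\psi_n^*$ be the size $\alpha$ Neyman–Pearson test of the uniform law against $\Gamma$. Then $\psi_n^*(W)$ is most powerful for $M_0$ against $M_1$. By (A.5),
$$E_M\psi_n\le E_{M_1}\psi_n+o(1)\le\int\psi_n^*\,d\Gamma+o(1).$$
By Steps 3 and 4 the right-hand side equals $E\psi_n^*(V)+o(1)$. □

### A.3 Proof for the result under fixed alternatives

**Proof of Theorem 5.1.** The map $\Psi=\tilde F\circ F^{-1}$ is an increasing homeomorphism of $(0,1)$. Fix $v$ with $\Psi(v)\ne v$. The function $\tau(s,x)$ of Lemma B.3 is positive and continuous in $s$. That lemma and the ergodic theorem give, in probability,
$$\frac1n\#\{j\le n\theta:V_j\le v\}\to\int_0^\theta\!\!\int P\big((1-\tau(s,x))U_1+\tau(s,x)\Psi(U_1)\le v\big)\,p(x)\,dx\,ds,$$
where $U_1$ is uniform. Here we used that the limit is continuous in $v$. The inner probability is always smaller than $v$ if $\Psi(v)>v$, and always larger than $v$ if $\Psi(v)<v$. So the limit differs from $\theta v$.

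On the other hand, suppose $T_n(\hat R)\le c\sqrt n$. Then (A.1) and the definition of $T_n$ show that the left-hand side is within $c/(1-\theta)+o(1)$ of $\theta v$. For small $c$ this event must have probability tending to zero. □

## B Proofs: auxiliary results

### B.1 Results

**Lemma B.1.** *Assume (AR), $\sigma\ge\sigma_0>0$, and that every $F_j$ has finite Fisher information. The total variation distance between the law of $(Y,\eta,\xi)$ and $Q$ is at most*
$$\frac h{\pi\sigma_0}\Big(\frac12\sum_{j=0}^nI(F_j)\Big)^{1/2}.$$

**Lemma B.2.** *Let $Y$ be any homogeneous Markov chain on $\mathbb Z$. Then each $V_j$ is $\mathcal G_j$-measurable, uniform and independent of $\mathcal G_{j-1}$.*

**Lemma B.3.** *Make the assumptions of Theorem 5.1, but allow $\tilde F=F$. Let $p,\tilde p$ be the two stationary densities, which are positive. Put*
$$\tau(s,x)=\frac{(1-\theta)\tilde p(x)}{(\theta-s)_+\,p(x)+(1-\theta)\tilde p(x)},\qquad\tau_j=\tau(j/n,X_{j-1}).$$
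*Then $n^{-1}\sum_j|V_j-(1-\tau_j)F(\varepsilon_j)-\tau_j\tilde F(\varepsilon_j)|=o_P(1)$.*

**Lemma B.4.** *Let $\zeta_1,\dots,\zeta_s$ be independent on $[0,1]$ with distribution functions $u+H_i(u)$. Suppose $H_i(0)=0$ and $H_i$ is Lipschitz with constant $\delta_i\le C$. Let $\bar H$ and $\bar\delta$ be the averages over $i=1,\dots,s$. Put $V=(\xi+\#\{i:\zeta_i<\zeta_1\})/s$, where $\xi$ is uniform and independent. For $\ell\in C^2[0,1]$,*
$$\Big|E\ell(V)-\int_0^1\ell(u+\bar H(u))(1+H_1'(u))\,du\Big|\le C\|\ell\|_{C^2}(\delta_1+\bar\delta)s^{-1/2}.$$

For the last two lemmas assume (AR), (C), (M), (E) and (A), and let $n$ be large. Put $L=n^{\vartheta/10}$, $w(a)=1+|ha|^\kappa$, and $\|\chi\|_w=\sum_a|\chi(a)|w(a)$ for signed measures $\chi$. The variation of the dynamics within a cell is measured by
$$\varrho(x,x')=\sup_z\Big|F\Big(\frac{z-m(x)}{\sigma(x)}\Big)-F\Big(\frac{z-m(x')}{\sigma(x')}\Big)\Big|,\qquad\omega(a)=h+\frac1{h^2}\iint_{B_a^2}\varrho.$$
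Let $\Omega_n=\max_jE_Q\,\omega(Y_j)$.

**Lemma B.5.** *(i) We have $P_k(a,b)\le Ch$, $P_kw\le\lambda w+C$ and $|P_k(a,b)-P_0(a,b)|\le\delta_kP_0(a,b)$.*

*(ii) There are $C_1$ and $\rho\in(\lambda,1)$ with the following property. For $d(y,y')=\mathbf 1\{y\ne y'\}(C_1+w(y)+w(y'))$, a maximal coupling of $P_k(y,\cdot)$ and $P_k(y',\cdot)$ satisfies $Ed\le\rho\,d(y,y')$. Consequently*
$$\|\chi P_{i+1}\cdots P_k\|_w\le C\rho^{k-i}\|\chi\|_w$$
*whenever $\chi$ has total mass zero. The matrix $P_0$ has an invariant law $\nu$ with $\|\nu\|_w\le C$.*

*(iii) Call the cell $a$ good if $|ha|\le L$ and $\nu(a)\ge h/L^2$. There is $\gamma_1>0$ such that $Q(Y_{j-1}\text{ is not good})\le Cn^{-\gamma_1}$ for $j\in J_n$.*

*(iv) We have $\Omega_n\to0$. Under (H), $\Omega_n\le Cn^{-\gamma_2}$ for some $\gamma_2>0$.*

**Lemma B.6.** *Let $A_n=O(n^{2/3})$ and $t_j=L^3h+L^2(A_n/h)^{1/2}/n_j$. For $j\in J_n$ and good $a$,*
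$$\big|E_Q[\ell_j(V_j)\mid Y_{j-1}=a]-D_j\big|\le C\beta_j^2\big(\omega(a)+L^{-4}\big)+C\beta_jt_j.$$

### B.2 Proofs

**Proof of Lemma B.1.** Let $q^2$ be a density with $q\ge0$ absolutely continuous. On a cell $B$ let $\bar q$ be the average of $q$ and $r^2$ the average of $q^2$, so that $r\ge\bar q$. By the Poincaré–Wirtinger inequality,
$$\int_B(q^2-qr)=hr(r-\bar q)\le h(r^2-\bar q^2)=\int_B(q-\bar q)^2\le\frac{h^2}{\pi^2}\int_B(q')^2.$$
Sum over the cells. The Hellinger affinity between the conditional density of $X_j$ and its cellwise average is at least $1-x_j$, where $x_j=h^2I(F_j)/(4\pi^2\sigma_0^2)$. This holds for every value of $X_{j-1}$.

Replace all $n+1$ conditional densities by their cellwise averages. Integrating successively from the last coordinate shows that the two path laws have affinity at least $\prod_j(1-x_j)_+\ge1-\sum_jx_j$. Their total variation distance is thus at most $(2\sum_jx_j)^{1/2}$.

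In the modified model $X_{j-1}$ is uniform on its cell given $Y_0,\dots,Y_{j-1}$. So $Y$ is a Markov chain with transition matrices $P_j$. □

**Proof of Lemma B.2.** The values $Z_k$ are almost surely distinct. For each cell, list the values of its exits in time order. The path is recovered by starting at $Y_0$ and always following the first unused entry in the list of the current cell.

Permute the non-final entries of each list arbitrarily, and run this walk until it meets an exhausted list. We claim that it has used all entries. The length of the list of $a$ equals the number of entries pointing to $a$, plus $\mathbf 1\{a=Y_0\}-\mathbf 1\{a=Y_n\}$. So the walk can stop only at $Y_n$, and at every cell as many unused entries enter as leave.

If a cell has an unused entry, its final entry is unused. The cell to which that entry points then also has an unused entry. But following final entries leads to $Y_n$, since the time of the last visit in the original path increases at each step until $Y_n$ is reached. The list of $Y_n$ is exhausted, which proves the claim.

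The paths with a given $\mathcal E$ therefore correspond bijectively to the orderings of the non-final entries. They are coordinate permutations of one another. Given $Y_0$, they all have the same density $h^{-n}\prod_kP(Y_{k-1},Y_k)$, where $P$ is the transition matrix. So, given $\mathcal E$, the orderings are independent and uniform.

Conditioning on $\mathcal G_{j-1}$ fixes an initial part of each list and leaves the other non-final entries uniformly ordered. If the current cell has no non-final entry left, then $V_j=\xi_j$. Otherwise $Z_j$ is uniform among the $1+|S_j|$ remaining non-final values. In both cases $V_j$ is conditionally uniform and $\mathcal G_j$-measurable. □

**Proof of Lemma B.3.** We use two standard theorems.

* Doob's theorem: if a Markov kernel has mutually equivalent transition laws and an invariant probability, the chain converges to it in total variation from every starting point (Kulik & Scheutzow (2015)).
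* Mourier's ergodic theorem: the averages of an integrable stationary ergodic sequence in a separable Banach space converge in norm, almost surely, to its expectation (Krengel (1985)).

Write $F(y|x)=F((y-m(x))/\sigma(x))$, and likewise $\tilde F(y|x)$. For $s\in[0,1]$ and $y\le\infty$ put
$$\begin{aligned}N(s,y,x)&=(nh)^{-1}\#\{k>ns:\ Y_{k-1}=\lfloor x/h\rfloor,\ X_k\le y\},\\N_\infty(s,y,x)&=(\theta-s)_+\,p(x)F(y|x)+(1-s\vee\theta)\,\tilde p(x)\tilde F(y|x).\end{aligned}$$
We first show that, for fixed $s$ and $y$,
$$\int|N-N_\infty|(s,y,x)\,dx=o_P(1).\tag{B.1}$$

By Doob's theorem the law of $X_{\lfloor n\theta\rfloor}$ converges in total variation. After its first $\sqrt n$ observations, each regime is therefore within $o(1)$ in total variation of a stationary ergodic stretch. It suffices to treat one such stretch, say the first.

Let $q_k$ be the density of $P(X_{k-1}\in dx,\ X_k\le y\mid X_{k-2})$. By Mourier's theorem the averages of the $q_k$ converge in $L^1(\mathbb R)$ to $pF(y|\cdot)$. The same holds after cellwise averaging, which is an $L^1$-contraction converging strongly to the identity.

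The centred variables $\mathbf 1\{X_{k-1}\in B_a,X_k\le y\}-\int_{B_a}q_k$ are uncorrelated at lags of two or more. With $p_a=\int_{B_a}p$, their sum divided by $n$ has mean absolute value at most $\min(2p_a,(3p_a/n)^{1/2})$. For every $t$, the sum of these bounds over $a$ is at most
$$2\int_{|x|>t}p+\Big(\frac{3(2t/h+2)}n\Big)^{1/2}.$$
As $nh\to\infty$, (B.1) follows.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $N_\infty^h$ be the cellwise average of $N_\infty$ in $x$. Since $N(0,\infty,\cdot)$ is the histogram of $X_0,\dots,X_{n-1}$,
$$E\big[1\wedge|N-N_\infty^h|(s,y,X_{J-1})\big]=E\int\big(1\wedge|N-N^h_\infty|(s,y,x)\big)N(0,\infty,x)\,dx.$$
This tends to zero by (B.1), applied to both factors. The law of $X_{J-1}$ converges in total variation to a law with a density, so $N_\infty^h$ may be replaced by $N_\infty$.

Both $N$ and $N_\infty$ are monotone in $s$ and in $y$. Moreover $N_\infty$ is continuous in these variables, and $(m,\sigma,1/\sigma,p,\tilde p)(X_{J-1})$ is tight. A finite grid argument gives
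$$\sup_{s,y}|N-N_\infty|(s,y,X_{J-1})=o_P(1).$$
Take $s=J/n$ and $y\in\{X_J-2h,X_J+2h,\infty\}$. As $|Z_k-X_k|<h$, the corresponding counts enclose the numerator and the denominator of $V_J$ up to an additive error of one. Finally, $N_\infty(J/n,\infty,X_{J-1})$ is bounded away from zero in probability. Taking the ratio proves the lemma. □

**Proof of Lemma B.4.** For $u,t\in[0,1]$ let $b_2,\dots,b_s$ be independent Bernoulli variables with means $u+tH_i(u)$. Put $g_t(u)=E\ell((\xi+\sum_{i\ge2}b_i)/s)$. Then $E\ell(V)=\int g_1(1+H_1')$. Differentiation gives
$$\partial_tg_t(u)=\sum_{i\ge2}H_i(u)\,E\Big[\ell\Big(\frac{\xi+1+\sum_{l\ne i}b_l}s\Big)-\ell\Big(\frac{\xi+\sum_{l\ne i}b_l}s\Big)\Big].$$
Both arguments of $\ell$ are within $Cs^{-1/2}$ of $u+t\bar H(u)$ in mean. Since $|H_i|\le\delta_i$,
$$\partial_tg_t(u)=\bar H(u)\,\ell'(u+t\bar H(u))+O\big(\|\ell\|_{C^2}(\delta_1+\bar\delta)s^{-1/2}\big).$$
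Integrate over $t$. Up to an error of this size, $g_1(u)-\ell(u+\bar H(u))$ equals $g_0(u)-\ell(u)$.

The function $g_0-\ell$ is $O(\|\ell\|_{C^2}s^{-1/2})$. Its integral is exactly zero, because the randomized rank in an i.i.d. sample is uniform. So its integral against $1+H_1'$ is $O(\|\ell\|_{C^2}\delta_1s^{-1/2})$. □

**Proof of Lemma B.5.** (i) The densities $f_k$ are uniformly bounded, $\sigma\ge\sigma_0$, and $|f_k-f|\le\delta_kf$. The drift bound follows from (E) and the subadditivity of $x\mapsto x^\kappa$.

(ii) We follow the argument of Hairer & Mattingly (2011). Let $y\ne y'$ and $z=w(y)+w(y')$. Under any coupling the new value of $z$ has mean at most $\lambda z+2C$, with $C$ from (i). This is at most $(1+\lambda)z/2$ when $z$ exceeds some $z_0$.

For $z\le z_0$, assumptions (M) and (A) give $P_k(y,b)\wedge P_k(y',b)\ge ch$ for all $B_b\subset[0,1]$. The maximal coupling then succeeds with probability at least some $c_0>0$. With $C_1=4C/c_0$ we get
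$$Ed\le(1-c_0/2)C_1+\lambda z\quad(z\le z_0),\qquad Ed\le C_1+\tfrac12(1+\lambda)z\quad(z>z_0).$$
Both bounds are at most $\rho(C_1+z)$ for a suitable $\rho<1$. Iteration gives the bound for $\chi$. Applied to powers of $P_0$, it shows that the $k$-step laws converge in $\|\cdot\|_w$. The limit $\nu$ is invariant, and $\|\nu\|_w\le C$ by the drift bound.

(iii) The cells that are not good have $\nu$-mass at most $CL^{-\kappa}+(2L/h+1)h/L^2\le CL^{-\kappa}$. By (i), $P_k\le C_0P_0$ entrywise for some $C_0\ge2$, and $E_Qw(Y_k)\le C$. For $i\le j-1$, part (ii) shows that the law of $Y_{j-1}$ is within $C\rho^i$ of $\nu P_{j-i}\cdots P_{j-1}\le C_0^i\nu$. So the probability in question is at most $C\rho^i+CC_0^iL^{-\kappa}$. Take $i=\lfloor\kappa\log L/(2\log C_0)\rfloor$, which is admissible for $j>\log n$.

(iv) Let $e=|m(x)-m(x')|+|\sigma(x)-\sigma(x')|\le1$. The variables $m(x)+\sigma(x)\varepsilon_0$ and $m(x')+\sigma(x')\varepsilon_0$ have bounded densities. They differ by at most $2e^{1/2}$ unless $|\varepsilon_0|>e^{-1/2}$. Since (E) implies $E|\varepsilon_0|^\kappa<\infty$, we get $\varrho(x,x')\le Ce^{\kappa/2}$. Further, for every $t\ge1$,
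$$\Omega_n\le Ch\sum_{|ha|\le t}\omega(a)+Ct^{-\kappa}.$$
By Lusin's theorem, $m$ and $\sigma$ are uniformly continuous on a compact subset of $[-t-1,t+1]$ whose complement has arbitrarily small measure. So the first term tends to zero for fixed $t$, and $\Omega_n\to0$. Under (H) the first term is at most $Ct(h+(t^{q_0}h^{s_0})^{\kappa/2})$. Taking $t$ to be a small power of $n$ finishes the proof. □

**Proof of Lemma B.6.** All probabilities are conditional on $Y_{j-1}=a$. Write $r=n_j$, $A=A_n$ and $\mu=r\nu(a)$. Then
$$w(a)\le2L,\qquad rh\ge cL^{10},\qquad\mu\ge rh/L^2\ge cL^8.$$
The difficulty is that the times of the exits from $a$ depend on their values. We remove this dependence by a coupling.

*Step 1: a second chain.* Let $G_k$ be the distribution function of $Z_k$ given $Y_{k-1}=a$. Take independent $Z_k^*\sim G_k$ for $k\ge j$. We construct two copies $Y,Y'$ of the chain, both started from $a$ at time $j-1$.

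* If $Y_{k-1}=a$, put $Z_k=Z_k^*$ and $Y_k=\lfloor Z_k^*/h\rfloor$. Draw $Y_k'$ from $P_k(Y'_{k-1},\cdot)$ with fresh randomness.
* Otherwise move both chains by a maximal coupling, again with fresh randomness.

Given the past of both chains and the whole family $(Z_k^*)$, the variable $Y_k'$ has law $P_k(Y'_{k-1},\cdot)$. So $Y'$ is independent of $(Z_k^*)$.

For $k>j$ put $I_k=\mathbf 1\{Y'_{k-1}=a\}$. Let $S'$ be the set $\{k>j:I_k=1\}$ without its largest element, if there is one. Put
$$s=1+|S'|,\qquad V'=\frac{\xi_j+\#\{k\in S':Z_k^*<Z_j^*\}}s.$$

*Step 2: the visits of the second chain.* Let $\mathbf 1_a$ be the point mass at $a$. Then
$$\mathbf 1_aP_j\cdots P_{k-1}-\nu=(\mathbf 1_a-\nu)P_j\cdots P_{k-1}+\sum_{i=j}^{k-1}(\nu P_i-\nu)P_{i+1}\cdots P_{k-1}.$$
We have $|\nu P_i-\nu|\le\delta_i\nu$ and $\nu(a)\le Ch$. Use Lemma B.5(ii), and the bound $Ch$ for the last transition. This gives
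$$|EI_k-\nu(a)|\le Ch\Big(L\rho^{k-j}+\sum_{i=j}^{k-1}\delta_i\rho^{k-i}\Big).$$
In the same way $EI_k\le Ch$, and $|\mathrm{Cov}(I_k,I_l)|\le Ch^2L\rho^{l-k}$ for $k<l$. Note that $h(L^2+A)\le C$. By Young's convolution inequality, all deterministic $c_k$ satisfy
$$E\Big(\sum_{k>j}c_k(I_k-\nu(a))\Big)^2\le Ch\sum_{k>j}c_k^2.\tag{B.2}$$

Next fix an integer $q\ge2/\vartheta$. Split $\{j+1,\dots,n\}$ into $2q$ consecutive blocks of length at least $r/(3q)$, and keep every second block. By (B.2), the sum of the $I_k$ over a given block is below $\mu/(6q)$ with probability at most $Chr/\mu^2\le CL^{-6}$. By Lemma B.5(ii), conditioning on the chain up to the end of the preceding kept block changes this probability by at most $CL\rho^{r/(3q)}$ in mean. So all $q$ sums are below $\mu/(6q)$ with probability at most $CL^{-6q}+CL\rho^{r/(3q)}$. Hence
$$P\big(s<\mu/(6q)\big)\le C/n.\tag{B.3}$$

For deterministic $c_k$ with $|c_k|\le\delta_k$, let $\langle c\rangle$ be their average over $\{j\}\cup S'$. The coefficient belonging to the omitted last visit has second moment at most $\sum_kc_k^2EI_k\le ChA$. Thus (B.2) yields
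$$E|s\langle c\rangle-\mu\bar c_j|\le\delta_j+C(hA)^{1/2},\qquad E|s-\mu|\le C(rh)^{1/2}.$$
Also $|\bar c_j|\le(A/r)^{1/2}$. With (B.3) we obtain
$$E|\langle c\rangle-\bar c_j|\le C\,\frac{\delta_j+(hA)^{1/2}}\mu+\frac Cn\le C(\delta_jL^{-8}+t_j).\tag{B.4}$$
In particular $E\langle\delta\rangle\le C(\beta_j+t_j)$.

*Step 3: comparison of the two ranks.* Put $d_k=Ed(Y_k,Y_k')$. Use the contraction when $Y_{k-1}\ne a$, and the drift bound with $\lambda<\rho$ when $Y_{k-1}=a$. This gives
$$d_k\le\rho\,d_{k-1}+CL\,P(Y_{k-1}=a),\qquad d_{j-1}=0.$$
Since $\sum_{k\ge j}P(Y_{k-1}=a)\le1+Crh\le Crh$, we get $\sum_kd_k\le CLrh$.

Let $N$ be the number of times at which exactly one of the chains is at $a$. This can happen at time $k$ only if $Y_{k-1}\ne Y'_{k-1}$ or $Y_{k-1}=a$, and then it has conditional probability at most $Ch$. So $EN\le CLrh^2$.

We have $|S_j\triangle S'|\le3N$ and $|V_j-V'|\le2|S_j\triangle S'|/s$. By (B.3),
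$$E|V_j-V'|\le CLrh^2/\mu+C/n\le CL^3h.$$
Therefore $|E\ell_j(V_j)-E\ell_j(V')|\le C\beta_jt_j$.

*Step 4: the laws of the values.* Define $G_0$ like $G_k$, using $P_0$. It is continuous and strictly increasing. Let $u+H_k^*(u)$ be the distribution function of $G_0(Z_k^*)$. By Lemma B.5(i), $H_k^*$ is Lipschitz with constant $\delta_k$.

Fix $z$ and put $u=G_0(z)$. Let $z^\circ$ be a random endpoint of the cell containing $z$, with mean $z$. Let $x$ be uniform on $B_a$ and independent of $z^\circ$. Put $\Theta=F((z^\circ-m(x))/\sigma(x))$. The functions $G_k$ are linear on cells, so $u=E\Theta$ and $G_k(z)=E\Phi_k(\Theta)$. Thus $H_k^*(u)=EH_k(\Theta)$, and
$$|H_k^*(u)-H_k(u)|\le\delta_kE|\Theta-E\Theta|\le C\delta_k\,\omega(a).\tag{B.5}$$

*Step 5: conclusion.* Given $Y'$, apply Lemma B.4 to the variables $G_0(Z_k^*)$, $k\in\{j\}\cup S'$. By (B.3) and the bound on $E\langle\delta\rangle$,
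$$E\ell_j(V')=E\int_0^1\ell_j\big(u+\langle H^*(u)\rangle\big)\big(1+(H_j^*)'(u)\big)\,du+O(\beta_j^2L^{-4}+\beta_jt_j).$$
We make three replacements in the integral.

1. Replace $\langle H^*(u)\rangle$ by $\langle H(u)\rangle$. By (B.5) the cost is at most $C\beta_j(\beta_j+t_j)\omega(a)$.
2. Replace $\langle H(u)\rangle$ by $\bar H_j(u)$. By (B.4) with $c_k=H_k(u)$, the cost is at most $C\beta_j(\delta_jL^{-8}+t_j)$.
3. Replace $(H_j^*)'$ by $H_j'$. Both $H_j^*$ and $H_j$ vanish at $0$ and $1$. By integration by parts and (B.5), the cost is at most $C\beta_j\delta_j\omega(a)$.

What remains is $\int\ell_j(\bar\Phi_j)\varphi_j=D_j$. Since $\omega(a)$ is bounded, the lemma follows. □

## References

Andreou, E. & Werker, B. J. M. (2015). *Residual-based rank specification tests for AR–GARCH type models.* J. Econometrics 185, 305–331.

Bai, J. (1994). *Weak convergence of the sequential empirical processes of residuals in ARMA models.* Ann. Statist. 22, 2051–2061.

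Bastian, P., Kutta, T. & Langer, S. (2026). *Sequential monitoring of concept drift with neural networks.* arXiv:2612.01521.

Besag, J. & Mondal, D. (2013). *Exact goodness-of-fit tests for Markov chains.* Biometrics 69, 488–496.

Box, G. E. P. & Pierce, D. A. (1970). *Distribution of residual autocorrelations in autoregressive-integrated moving average time series models.* J. Amer. Statist. Assoc. 65, 1509–1526.

Bugni, F. A., Bunting, J. & Ura, T. (2020). *Testing homogeneity in dynamic discrete games in finite samples.* arXiv:2010.02297.

Csiszár, I. (1984). *Sanov property, generalized I-projection and a conditional limit theorem.* Ann. Probab. 12, 768–793.

Cui, X., Geng, H., Wang, G., Wang, Z. & Zou, C. (2025). *ART: Distribution-free and model-agnostic changepoint detection with finite-sample guarantees.* arXiv:2501.04475.

Hairer, M. & Mattingly, J. C. (2011). *Yet another look at Harris' ergodic theorem for Markov chains.* Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkhäuser, Basel, 109–117.

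Kim, I., Neykov, M., Balakrishnan, S. & Wasserman, L. (2022). *Local permutation tests for conditional independence.* Ann. Statist. 50, 3388–3414.

Koul, H. L. (1996). *Asymptotics of some estimators and sequential residual empiricals in nonlinear time series.* Ann. Statist. 24, 380–404.

Krengel, U. (1985). *Ergodic Theorems.* De Gruyter, Berlin.

Kulik, A. & Scheutzow, M. (2015). *A coupling approach to Doob's theorem.* Rend. Lincei Mat. Appl. 26, 83–92.

Lombard, F. (1987). *Rank tests for changepoint problems.* Biometrika 74, 615–624.

Mohr, M. & Neumeyer, N. (2020). *Consistent nonparametric change point detection combining CUSUM and marked empirical processes.* Electron. J. Stat. 14, 2238–2271.

Neumeyer, N. & Selk, L. (2024). *Testing for changes in the error distribution in functional linear models.* arXiv:2411.04522.

Neumeyer, N. & Van Keilegom, I. (2009). *Change-point tests for the error distribution in nonparametric regression.* Scand. J. Statist. 36, 518–541.

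O'Reilly, F. J. & Quesenberry, C. P. (1973). *The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests.* Ann. Statist. 1, 74–83.

Pettitt, A. N. (1979). *A non-parametric approach to the change-point problem.* Appl. Statist. 28, 126–135.

Picard, D. (1985). *Testing and estimating change-points in time series.* Adv. Appl. Probab. 17, 841–867.

Selk, L. & Neumeyer, N. (2013). *Testing for a change of the innovation distribution in nonparametric autoregression: the sequential empirical process approach.* Scand. J. Statist. 40, 770–788. arXiv:1211.1212.

Shah, R. D. & Peters, J. (2020). *The hardness of conditional independence testing and the generalised covariance measure.* Ann. Statist. 48, 1514–1538.

van Aardenne-Ehrenfest, T. & de Bruijn, N. G. (1951). *Circuits and trees in oriented linear graphs.* Simon Stevin 28, 203–217.

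Zaman, A. (1984). *Urn models for Markov exchangeability.* Ann. Probab. 12, 223–229.
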